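\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{deli}[theorem]{Delineation}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ga}{\alpha}
\newcommand{\gk}{\kappa}
\newcommand{\gl}{\lambda}
\newcommand{\go}{\omega}
\newcommand{\gs}{\sigma}
\newcommand{\gG}{\Gamma}
\newcommand{\gL}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\emptyset}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title[Quantization for general condensation systems]{Quantization for a condensation system with an arbitrary compactly supported measure}
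\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the condensation measure of a system $(\{S_j\}_{j=1}^N,(p_j)_{j=0}^N,\nu)$ on $\R^d$, where $\nu$ is any compactly supported Borel probability measure. Let $r>0$, and let $\gk_r$ be the exponent determined by the weights and the contraction ratios. For Lipschitz contractions we prove that $\ol D_r(\mu)\le\max\{\gk_r,\ol D_r(\nu)\}$, which settles a problem of Dubey, Roychowdhury and Verma. For similitudes with arbitrary overlaps we give a necessary and sufficient condition for equality to hold for every $\nu$. Under this condition we compute the lower quantization dimension $\ul D_r(\mu)$, which can exceed $\max\{\gk_r,\ul D_r(\nu)\}$, and we decide when $D_r(\mu)$ exists. For similitudes with the inhomogeneous open set condition we characterize the measures $\nu$ for which the lower and upper quantization coefficients of $\mu$ are finite and positive. If, moreover, $\nu$ has infinite support or the self-similar set of the $S_j$ is totally disconnected, as it is under strong separation, we characterize the existence of a finite and positive quantization coefficient. This extends the asymptotic results in the two examples of the above authors, and corrects one of them.
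\end{abstract}

\maketitle

\section{Introduction}

Quantization is the approximation of a measure by measures with finite support. Fix $r\in(0,+\infty)$ and a norm on $\R^d$, with induced metric $\rho$. For a finite Borel measure $\gl$ with compact support, the \emph{$n$th quantization error} of order $r$ is
\[
V_n(\gl):=V_{n,r}(\gl):=\min\Big\{\int\rho(x,\ga)^r\,d\gl(x):\ga\subset\R^d,\ 1\le\#\ga\le n\Big\},
\]
and a minimizing set is an \emph{optimal set of $n$-means}. The \emph{lower} and \emph{upper quantization dimensions} are
\[
\ul D_r(\gl):=\liminf_{n\to\infty}\frac{r\log n}{-\log V_n(\gl)},\qquad
\ol D_r(\gl):=\limsup_{n\to\infty}\frac{r\log n}{-\log V_n(\gl)}.
\]
They lie in $[0,d]$, and are taken to be zero if the support is finite. For $s>0$, the \emph{$s$-dimensional lower} and \emph{upper quantization coefficients} are
\[
\ul Q_r^s(\gl):=\liminf_{n\to\infty}n^{r/s}V_n(\gl),\qquad
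\ol Q_r^s(\gl):=\limsup_{n\to\infty}n^{r/s}V_n(\gl).
\]
When a lower and an upper quantity agree, we say that $D_r(\gl)$, respectively $Q_r^s(\gl)$, exists. The standard reference is \cite{GL1}.

Let $N\ge2$, and let $S_1,\dots,S_N:\R^d\to\R^d$ satisfy $\rho(S_jx,S_jy)\le s_j\rho(x,y)$ with $0<s_j<1$. We speak of \emph{similitudes} if the maps are affine and equality always holds. Let $(p_0,\dots,p_N)$ be a probability vector with positive entries, and let $\nu$ be a Borel probability measure with compact support $C$. These data form a \emph{condensation system}. They determine a probability measure $\mu$, the \emph{condensation measure}, and nonempty compact sets $E\subset K$ by
\[
\mu=p_0\nu+\sum_{j=1}^Np_j\,\mu\circ S_j^{-1},\qquad K=C\cup\bigcup_{j=1}^NS_jK,\qquad E=\bigcup_{j=1}^NS_jE.
\]
The support of $\mu$ is $K$. Define $c_j$, $q\in(0,1)$ and $\gk=\gk_r$ by
\[
c_j:=p_js_j^r,\qquad \sum_{j=1}^Nc_j^q=1,\qquad q=\frac{\gk}{r+\gk}.
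\]
The system is \emph{arithmetic} if all the quotients $\log c_i/\log c_j$ are rational.

The \emph{strong separation condition} (SSC) asks that $S_1K,\dots,S_NK,C$ be pairwise disjoint. The \emph{open set condition} (OSC) asks for a bounded nonempty open set $U$ such that the $S_jU$ are pairwise disjoint subsets of $U$. Following Zhu \cite{Z1}, we say that the \emph{inhomogeneous open set condition} (IOSC) holds if $U$ can be chosen so that, in addition,
\[
E\cap U\ne\es\qquad\text{and}\qquad C\subset U_0:=U\setminus\bigcup_{j=1}^NS_j(\ol U).
\]
The SSC implies the IOSC, with $U$ a small neighborhood of $K$.

Most of the known results assume that $\nu$ has some structure. For similitudes with the IOSC and a self-similar $\nu$ with the OSC, Zhu \cite{Z1,Z3} proved that $D_r(\mu)=\max\{\gk,D_r(\nu)\}$. He also proved that the lower and upper coefficients are finite and positive if $D_r(\nu)\ne\gk$, and that $V_n(\mu)$ has the order $n^{-r/\gk}(\log n)^{1+r/\gk}$ if $D_r(\nu)=\gk$. Self-similar $\nu$ supported on $E$ are treated in \cite{Z2,Z3}. Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} expressed $\ol D_r$ through the $L^q$-spectrum. From this they obtained $D_r(\mu)$, under a version of the IOSC, whenever the $L^q$-spectrum of $\nu$ exists as a limit on $(0,1)$. Both dimensions of a general measure have recently been described by ball counts \cite{K}. For bi-Lipschitz maps with the SSC, Priyadarshi, Roychowdhury and Verma \cite{PRV} proved the first inequality in
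\begin{equation}\label{eq:open}
\max\{l_r,\ul D_r(\nu)\}\le\ul D_r(\mu)\le\ol D_r(\mu)\le\max\{\gk_r,\ol D_r(\nu)\},
\end{equation}
where $l_r$ is defined like $\gk_r$, but from the lower Lipschitz constants. The last inequality was proved in \cite{DRV1} for a class of measures $\nu$ on self-conformal sets.

Dubey, Roychowdhury and Verma \cite{DRV2} ask whether \eqref{eq:open} holds for every $\nu$, and also whether $\ul D_r(\mu)\le\max\{\gk_r,\ul D_r(\nu)\}$. Their main result concerns $r=2$, one strongly separated arithmetic system on $\R$, and two measures $\nu$, one discrete and one uniform. In each case it makes three assertions about the asymptotics of the error: $D_2(\mu)=\max\{\gk,D_2(\nu)\}$; the lower and upper coefficients are finite and positive; the coefficient does not exist.

\begin{deli}
We replace each of these three assertions by a necessary and sufficient condition, valid for all $d$, all $r>0$ and all compactly supported $\nu$. Put
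\[
G_n:=1+\max_{1\le k\le n}k^{r/\gk}V_k(\nu),\qquad
\Sigma(\nu):=\sum_{n=1}^\infty\Big(\frac{V_n(\nu)}{n}\Big)^{\frac{\gk}{r+\gk}}.
\]

Section~\ref{sec:dim} concerns the dimensions and assumes no separation. Theorem~\ref{th:lip} proves the last inequality in \eqref{eq:open} for all Lipschitz contractions, which answers the first question. For similitudes, Theorem~\ref{th:dim} shows that $\ol D_r(\mu)=\max\{\gk,\ol D_r(\nu)\}$ for every $\nu$ if and only if $\gk$ is approximated by strongly separated subsystems (Definition~\ref{def:asc}). This condition is weaker than the OSC. When it holds,
\[
V_n(\mu)=G_n\,n^{-r/\gk+o(1)},
\]
and $D_r(\mu)$ exists if and only if $\ol D_r(\nu)\le\gk$ or $D_r(\nu)$ exists.

Section~\ref{sec:coef} concerns the coefficients, for similitudes with the IOSC. By Theorem~\ref{th:order}, $0<\ul Q_r^s(\mu)\le\ol Q_r^s(\mu)<\infty$ if and only if
\[
s=\gk\text{ and }\Sigma(\nu)<\infty,\qquad\text{or}\qquad s>\gk\text{ and }0<\ul Q_r^s(\nu)\le\ol Q_r^s(\nu)<\infty.
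\]
Theorem~\ref{th:exist} decides whether $Q_r^s(\mu)$ exists. In the second case it exists if and only if $Q_r^s(\nu)$ does, and we give its value. In the first case it exists if and only if the system is not arithmetic. For this last ``only if'' we assume that $C$ is infinite or $E$ is totally disconnected, which is automatic under the SSC and also when $d=1$. Theorem~\ref{th:crit} gives the exact asymptotics in the critical case where $Q_r^\gk(\nu)$ exists in $(0,\infty)$.

Section~\ref{sec:ex} returns to the system of \cite{DRV2}. There we answer the second question in the negative. We also find that for the uniform distribution the coefficient does exist, contrary to the assertion in \cite[Section~4]{DRV2}.
\end{deli}

Several of the ideas used below come from earlier work. Penalizing the size of a quantizer, instead of fixing it, is the Lagrangian method of source coding; see \cite{GLL}. Adding a bounded number of points to decouple separated pieces is a standard device \cite{GL1}. Renewal theory was applied to the quantization of non-arithmetic self-similar measures by P\"otzelberger \cite{P} and by Graf and Luschgy \cite{GL2}, and earlier to covering numbers by Lalley \cite{L}. Separated subsystems are used to study quantization dimensions of self-similar measures in \cite{VD}. For sets, Fraser \cite{Fr} discovered that the lower box dimension of an inhomogeneous attractor need not be the expected maximum. Our formula for $\ul D_r(\mu)$ and the criterion for the existence of $D_r(\mu)$ are modeled on those of Banaji and Rutar \cite{BR} for box dimensions. The series $\Sigma(\nu)$ is a counterpart of the integrability condition for covering numbers in \cite{BKN}. Non-existence of a coefficient was proved in \cite{Kr} and in \cite[Section~3]{DRV2} by computing optimal sets; our argument does not need to know them.

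\section{Preliminaries}\label{sec:pre}

In this section the $S_j$ are Lipschitz contractions. We write $f\lesssim g$ if $f\le Bg$ for a constant $B$ independent of the running variables, $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$. We put $T\gl:=\gl\circ T^{-1}$ and $A^\delta:=\{x:\rho(x,A)<\delta\}$, and $\mathbf B(x,\delta)$ is a closed ball. It is convenient to work with $v_n(\gl):=V_n(\gl)/n$. Notice that
\[
n^{r/s}V_n(\gl)=n^{1/\theta}v_n(\gl)\qquad\text{if }\theta=\frac s{r+s}.
\]

Let $I:=\{1,\dots,N\}$, and let $I^*$ be the set of finite words, the empty word included. For $\go=\go_1\cdots\go_k$ put $|\go|:=k$ and $S_\go:=S_{\go_1}\circ\dots\circ S_{\go_k}$, and let $p_\go,s_\go,c_\go$ be the corresponding products. Two words are \emph{incomparable} if neither is a prefix of the other. An \emph{antichain} is a set of pairwise incomparable words. For $x\ge1$ put
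\[
\gL(x):=\{\go\in I^*:c_\go\ge1/x\},\qquad
\gG(x):=\{\go j:\go\in\gL(x),\ j\in I,\ \go j\notin\gL(x)\}.
\]
Every infinite word has exactly one prefix in $\gG(x)$. Iteration of the defining equations gives
\begin{equation}\label{eq:dec}
\mu=p_0\sum_{\go\in\gL(x)}p_\go S_\go\nu+\sum_{\go\in\gG(x)}p_\go S_\go\mu,\qquad
K=\bigcup_{\go\in\gL(x)}S_\go C\cup\bigcup_{\go\in\gG(x)}S_\go K.
\end{equation}
In the same way,
\begin{equation}\label{eq:anti}
\mu\ge\sum_{\go\in W}p_\go S_\go\mu\qquad\text{for every finite antichain }W.
\end{equation}
Let $\mathbb P$ be the Bernoulli measure on $I^{\N}$ with weights $c_j^q$, and put
\[
a:=1/\min_jc_j,\qquad \bar c:=\max_jc_j,\qquad h:=-\sum_jc_j^q\log c_j^q.
\]

\begin{lemma}\label{lem:words}
The following hold for $x\ge1$, $y>0$ and integers $k\ge0$.
\begin{enumerate}
\item[(i)] $1/(ax)\le c_\go<1/x$ for $\go\in\gG(x)$, and $\sum_{\go\in\gG(x)}c_\go^q=1$. Moreover, $x^q\le\#\gG(x)\le(ax)^q$ and $\#\gL(x)\asymp x^q$.
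\item[(ii)] $\sum_{y\le c_\go\le ay}c_\go^q\le M$ for a constant $M$, and $\#\{\go:a^{-k-1}<c_\go\le a^{-k}\}\asymp a^{kq}$.
\item[(iii)] $\sum_{\go\in\gL(x)}c_\go^q=(q/h)\log x+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set of words, the sum of the $c_\go^q$ is the $\mathbb P$-expected number of prefixes of an infinite word that lie in the set. Together with $\#\gG(x)=1+(N-1)\#\gL(x)$, this gives (i). An infinite word has at most $M:=1+\log a/\log(1/\bar c)$ prefixes with $y\le c_\go\le ay$, and at least one with $a^{-k-1}<c_\go\le a^{-k}$. This gives (ii). Replacing a word $\go$ by its $N$ children increases $-\sum c_\go^q\log c_\go^q$ by $hc_\go^q$. Hence
\[
h\sum_{\go\in\gL(x)}c_\go^q=-\sum_{\go\in\gG(x)}c_\go^q\log c_\go^q=q\log x+O(1).\qedhere
\]
\end{proof}

\begin{defi}
For a finite measure $\gl$ with compact support and for $t>0$, put
\[
\Phi_\gl(t):=\min_{n\ge1}\big(n+tV_n(\gl)\big)=\min_{\ga}\Big(\#\ga+t\int\rho(x,\ga)^r\,d\gl(x)\Big),
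\]
where $\ga$ runs over the nonempty finite sets. An integer $n$ or a set $\ga$ attaining the minimum is called \emph{$t$-optimal} for $\gl$.
\end{defi}

The following properties are immediate, and will be used without comment. The function $\Phi_\gl\ge1$ is continuous and nondecreasing, $\Phi_\gl(bt)\le b\Phi_\gl(t)$ for $b\ge1$, and $\Phi_\gl(t)=o(t)$ as $t\to\infty$. We have $\Phi_\gl\le\Phi_{\gl+\gl'}\le\Phi_\gl+\Phi_{\gl'}$. If $T$ has Lipschitz constant $\ell$ and $w>0$, then $\Phi_{wT\gl}(t)\le\Phi_\gl(w\ell^rt)$, with equality for a similitude of ratio $\ell$.

\begin{lemma}\label{lem:dict}
Write $\Phi=\Phi_\gl$, $V_n=V_n(\gl)$ and $v_n=v_n(\gl)$, and let $Z(t):=1+\#\{n:tv_n>1\}$. Then
\begin{equation}\label{eq:Z}
Z(t)\le\Phi(t)\le2Z(t).
\end{equation}
Further, let $0<\theta<1$, $0<A<\infty$ and $k_\theta:=\theta(1-\theta)^{1/\theta-1}$.
\begin{enumerate}
\item[(i)] $\Phi(t)\lesssim t^\theta$ for $t\ge1$ if and only if $v_n\lesssim n^{-1/\theta}$. The same is true with $\gtrsim$ in both places.
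\item[(ii)] $\int_1^\infty\Phi(t)t^{-\theta-1}\,dt<\infty$ if and only if $\sum_nv_n^\theta<\infty$.
\item[(iii)] Suppose that $\Phi(t)\sim At^\theta(\log t)^\gamma$ with $\gamma\in\{0,1\}$. Then any choice of $t$-optimal integers $n_t$ satisfies $n_t\sim(1-\theta)\Phi(t)$, and $n^{1/\theta}v_n\sim k_\theta A^{1/\theta}(\theta^{-1}\log n)^{\gamma/\theta}$.
\item[(iv)] If $n^{1/\theta}v_n\to k_\theta A^{1/\theta}$, then $\Phi(t)\sim At^\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v_n$ decreases to zero, $Z=Z(t)$ is the least $n$ with $tV_n\le n$. Thus $\Phi(t)\le2Z$. For $n\ge Z$ we have $n+tV_n\ge Z$, and for $n<Z$ we have $n+tV_n\ge1+tV_{Z-1}>Z$. This proves \eqref{eq:Z}. Part (i) follows because $Z(t)>n$ is equivalent to $v_n>1/t$. Part (ii) follows from
\[
\int_1^\infty(Z(t)-1)t^{-\theta-1}\,dt=\frac1\theta\sum_n\min\{1,v_n\}^\theta.
\]

For (iii), observe that $\Phi(bt)\le\Phi(t)+(b-1)tV_{n_t}$ for all $b>0$. Divide by $\Phi(t)$, let $t\to\infty$, and then let $b\to1$ from either side. We obtain $tV_{n_t}\sim\theta\Phi(t)$, and hence $n_t\sim(1-\theta)\Phi(t)$. Fix $\eps\in(0,1)$. For large $n$ choose $t_\pm$ with $(1-\theta)\Phi(t_\pm)=(1\pm\eps)n$. Then $n_{t_-}\le n\le n_{t_+}$ for large $n$, and $\log t_\pm\sim\theta^{-1}\log n$. Consequently $V_n$ lies between the two numbers
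\[
V_{n_{t_\pm}}\sim\frac{\theta\,\Phi(t_\pm)}{t_\pm}\sim k_\theta A^{1/\theta}(\theta^{-1}\log n)^{\gamma/\theta}\big((1\pm\eps)n\big)^{1-1/\theta}.
\]
Letting $\eps\to0$ proves (iii).

In (iv) all the $V_n$ are positive, so $\Phi(t)=o(t)$ forces $n_t\to\infty$. The function $y\mapsto y+tk_\theta A^{1/\theta}y^{1-1/\theta}$ on $(0,\infty)$ has the minimum $At^\theta$, attained at $y=(1-\theta)At^\theta$. Evaluating it at $n_t$ gives $\liminf t^{-\theta}\Phi(t)\ge A$. Taking for $n$ the integer part of the minimizer gives $\limsup t^{-\theta}\Phi(t)\le A$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $\gl$ have compact support $A$, and let $\delta>0$. There is a constant $B=B(A,\delta)$ with the following property. If $T_1,\dots,T_k$ are similitudes with ratios $\ell_i$, the sets $T_i(A^\delta)$ are pairwise disjoint, and $\mu\ge\sum_iw_iT_i\gl$ with $w_i>0$, then
\[
\Phi_\mu(t)\ge\sum_{i=1}^k\big(\Phi_\gl(w_i\ell_i^rt)-B\big)\qquad(t>0).
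\]
\end{lemma}

\begin{proof}
Choose a finite set $\beta$ with $A\subset\beta^\delta$, and put $B:=\#\beta$. Let $\ga$ be $t$-optimal for $\mu$, and let $\ga_i:=(\ga\cap T_i(A^\delta))\cup T_i\beta$. A point $x\in T_iA$ is within $\delta\ell_i$ of $T_i\beta$, and at least $\delta\ell_i$ away from $\ga\setminus T_i(A^\delta)$. Hence $\rho(x,\ga_i)\le\rho(x,\ga)$ on $T_iA$. Since also $\sum_i(\#\ga_i-B)\le\#\ga$, the lemma follows.
\end{proof}

For $t\ge1$ define
\[
R(t):=\sum_{\go\in\gL(t)}\Phi_\nu(p_0c_\go t),\qquad Y(t):=1+\int_1^t\Phi_\nu(u)u^{-q-1}\,du.
\]

\begin{prop}\label{prop:upper}
We have $\Phi_\mu(t)\le R(t)+O(t^q)$ and $R(t)\asymp t^qY(t)$. In particular, $\Phi_\mu(t)\lesssim t^qY(t)$.
\end{prop}

\begin{proof}
By \eqref{eq:dec}, $\Phi_\mu(t)\le R(t)+\#\gG(t)\,\Phi_\mu(1)$, which is the first claim. Let $a^l\le t<a^{l+1}$, and call $\{\go:a^{-k-1}<c_\go\le a^{-k}\}$ the $k$th layer. On this layer $\Phi_\nu(p_0c_\go t)\asymp\Phi_\nu(a^{l-k})$. The set $\gL(t)$ consists of the layers $0,\dots,l-1$ and a part of layer $l$. That part contributes $O(t^q)$ to $R(t)$, while $R(t)\ge\#\gL(t)\gtrsim t^q$. So Lemma~\ref{lem:words}(ii) gives
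\[
R(t)\asymp t^q+\sum_{k=0}^{l-1}a^{kq}\Phi_\nu(a^{l-k})\asymp t^q\Big(1+\sum_{i=1}^la^{-iq}\Phi_\nu(a^i)\Big)\asymp t^qY(t).\qedhere
\]
\end{proof}

We shall use Schief's theorem \cite{S}: if finitely many contracting Euclidean similitudes satisfy the OSC, then the open set can be chosen to meet their attractor. It applies to every norm, because the linear isometries of a norm form a compact group and hence preserve an inner product.

\section{Quantization dimensions for a condensation measure with arbitrary overlaps}\label{sec:dim}

Except in Theorem~\ref{th:lip}, the $S_j$ in this section are similitudes.

\begin{defi}\label{def:asc}
A finite set $W\subset I^*$ is \emph{separated} if the sets $S_\go E$, $\go\in W$, are pairwise disjoint. The \emph{asymptotic separation condition} (ASC) holds if for every $\theta\in(0,q)$ there is a separated $W$ with $\sum_{\go\in W}c_\go^\theta>1$.
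\end{defi}

The ASC depends on the maps, the weights and $r$, but not on $\nu$. A separated set is an antichain. We say that there is an \emph{exact overlap} if $S_\gs=S_\tau$ for two distinct words. Let $\pi:I^\N\to E$ be the coding map, and put
\[
m:=\pi\mathbb P,\qquad \chi:=-\sum_jc_j^q\log s_j.
\]
By \cite{FH}, the local dimension of the self-similar measure $m$ exists and equals a constant $\dim m$ at $m$-almost every point.

\subsection{Essential lemmas and propositions}
We first relate the ASC to more familiar conditions.

\begin{prop}\label{prop:asc}
If the OSC holds, or if $\dim m=h/\chi$, then the ASC holds. Conversely, the ASC implies that there is no exact overlap and that $h\le d\chi$.
\end{prop}

\begin{proof}
Let $0<\theta<q$. Under the OSC, take an open set $O$ meeting $E$ as in Schief's theorem, and a word $\tau$ with $S_\tau E\subset O$. Then $W:=\{\go\tau:\go\in I^k\}$ is separated, and $\sum_Wc_\go^\theta=c_\tau^\theta(\sum_jc_j^\theta)^k>1$ for large $k$.

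Suppose that $\dim m=h/\chi$. Let $0<\eps<\chi$ and $\delta_k:=(1+2\operatorname{diam}E)e^{-k(\chi-\eps)}$. Write $\xi|k$ for the prefix of length $k$ of $\xi\in I^\N$. By the law of large numbers and the definition of $\dim m$, for large $k$ the set $X$ of all $\xi$ with
\[
s_{\xi|k}\le e^{-k(\chi-\eps)},\qquad c_{\xi|k}^q\ge e^{-k(h+\eps)},\qquad m(\mathbf B(\pi\xi,\delta_k))\le e^{-k(h-2\eps h/\chi)}
\]
has $\mathbb P(X)\ge1/2$. Take a maximal family of points $\pi\xi$, $\xi\in X$, with mutual distances greater than $\delta_k$. The balls of radius $\delta_k$ around them cover $\pi X$, so there are at least $\frac12e^{k(h-2\eps h/\chi)}$ of them. The corresponding words $\xi|k$ form a separated set $W$, and
\[
\sum_{\go\in W}c_\go^\theta\ge\tfrac12\exp\big(k\,[\,h-2\eps h/\chi-(h+\eps)\theta/q\,]\big).
\]
This exceeds $1$ when $\eps$ is small and $k$ is large.

For the converse, let $W$ be separated with $\#W\ge2$; smaller sets have $\sum_Wc_\go^\theta\le1$. Suppose first that $S_\gs=S_\tau$ with $\gs\ne\tau$. The two words have the same ratio and so are incomparable. Thus $\gs\tau\ne\tau\gs$; let $k$ be their common length. Cut each $\go\in W$ into blocks of length $k$ and a shorter remainder, and replace every block $\tau\gs$ by $\gs\tau$. This changes neither $S_\go$ nor $c_\go$, and is therefore injective on $W$. Hence
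\[
\sum_{\go\in W}c_\go^\theta\le N^k\sum_{i=0}^\infty\Big(\sum_{\zeta\in I^k\setminus\{\tau\gs\}}c_\zeta^\theta\Big)^i.
\]
The right side does not depend on $W$, and is finite for some $\theta<q$. The concatenations of $l$ words of $W$ again form a separated set, so $(\sum_Wc_\go^\theta)^l$ is bounded in $l$. Thus $\sum_Wc_\go^\theta\le1$, and the ASC fails.

Suppose next that $h>d\chi$, and put $w_j:=(c_j^\theta s_j^{-d\eps})^{1/(1-\eps)}$. At $(\eps,\theta)=(0,q)$ the sum $\sum_jw_j$ equals $1$, and its derivative in $\eps$ is $d\chi-h<0$. So we can fix $\eps\in(0,1)$ and $\theta<q$ with $\sum_jw_j<1$. As $W$ is an antichain, the products $w_\go$ satisfy $\sum_Ww_\go\le1$. Also $\sum_Ws_\go^d\le1$, since $\{S_\go\}_{\go\in W}$ satisfies the OSC in $\R^d$. Now
\[
c_\go^\theta=(s_\go^d)^\eps w_\go^{1-\eps}\le\eps s_\go^d+(1-\eps)w_\go.
\]
Therefore $\sum_Wc_\go^\theta\le1$, and again the ASC fails.
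\end{proof}

\begin{lemma}\label{lem:growth}
Let $W$ be a finite antichain with $\#W\ge2$ such that $\{S_\go\}_{\go\in W}$ satisfies the OSC, and let $\sum_{\go\in W}c_\go^\theta=1$. Then
\[
n^{1/\theta}v_n(\mu)\gtrsim k^{1/\theta}v_k(\mu)>0\qquad(1\le k\le n).
\]
\end{lemma}

\begin{proof}
The attractor of the subsystem has positive dimension and lies in $K$. So $K$ is infinite, and all $v_k(\mu)$ are positive. Take an open set $O$ for the subsystem as in Schief's theorem. There is a concatenation $\tau$ of words of $W$ with $S_\tau(K^1)\subset O$, where $K^1$ is the open $1$-neighborhood of $K$.

Let $\gG_W(x)$ be defined like $\gG(x)$, with $W$ as the alphabet. It is an antichain in $I^*$ with at least $x^\theta$ elements, and the sets $S_\go O$, $\go\in\gG_W(x)$, are pairwise disjoint. For these $\go$ we have $c_{\go\tau}\ge b/x$, where $b:=c_\tau\min_{\zeta\in W}c_\zeta$. Apply \eqref{eq:anti} and Lemma~\ref{lem:wall}, with $\gl=\mu$, $\delta=1$ and the maps $S_{\go\tau}$. We obtain
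\[
\Phi_\mu(xu/b)\ge x^\theta\big(\Phi_\mu(u)-B\big)\qquad\text{whenever }x\ge1\text{ and }\Phi_\mu(u)\ge B.
\]
Let $2B\le k\le n$, and take $u:=2/v_k(\mu)$ and $x:=(4n/k)^{1/\theta}$. By \eqref{eq:Z}, $\Phi_\mu(u)>k$, and so $\Phi_\mu(xu/b)>2n$. By \eqref{eq:Z} again,
\[
v_n(\mu)>\frac b{xu}=\frac b2\Big(\frac k{4n}\Big)^{1/\theta}v_k(\mu).
\]
The finitely many $k<2B$ affect only the constant.
\end{proof}

\begin{lemma}\label{lem:drop}
If the ASC fails and $\ol D_r(\nu)<\gk$, then $\ol D_r(\mu)<\gk$.
\end{lemma}

\begin{proof}
Choose $\theta<q$ so close to $q$ that $\sum_Wc_\go^\theta\le1$ for all separated $W$, and that $\Phi_\nu(t)\lesssim t^\theta$ for $t\ge1$; see Lemma~\ref{lem:dict}(i). Fix a closed ball $F\supset K$ of radius $\ell$, and a number $0<\eta<r(q-\theta)/d$. For $x\ge2$ put $t:=x^{1+\eta}$ and $\eps:=x^{-\eta/r}$.

Divide $\gG(x)$ into the classes $\{\go:2^{-i-1}<s_\go\le2^{-i}\}$. Since $s_\go^r\ge1/(ax)$, only $O(\log x)$ classes are nonempty. In each class choose a maximal family of words with pairwise disjoint balls $S_\go F$. Such a family is separated, and so has at most $(ax)^\theta$ members. The concentric balls of radius $3\ell2^{-i}$ cover all the sets $S_\go K$ of the class. Place an $\eps2^{-i}$-net with $O(\eps^{-d})$ points in each of these balls, and let $\ga$ be the union of all the nets. Then
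\[
\#\ga\lesssim\eps^{-d}x^\theta\log x\lesssim x^q,\qquad \rho(y,\ga)\le2\eps s_\go\quad(y\in S_\go K,\ \go\in\gG(x)).
\]
For $\gl:=\sum_{\go\in\gG(x)}p_\go S_\go\mu$ it follows that
\[
\Phi_\gl(t)\le\#\ga+2^rt\eps^r\sum_{\go\in\gG(x)}c_\go\le\#\ga+2^r\#\gG(x)\lesssim x^q.
\]
Lemma~\ref{lem:words}(ii) gives $\sum_{\gL(x)}c_\go^\theta\lesssim x^{q-\theta}$. Hence, by \eqref{eq:dec},
\[
\Phi_\mu(t)\lesssim x^q+\sum_{\go\in\gL(x)}(c_\go t)^\theta\lesssim x^{q+\eta\theta}=t^{\theta'},\qquad\theta':=\frac{q+\eta\theta}{1+\eta}<q.
\]
Lemma~\ref{lem:dict}(i) now gives $\ol D_r(\mu)\le r\theta'/(1-\theta')<\gk$.
\end{proof}

\subsection{Logarithmic asymptotics for the quantization error}
With the convention $r/0=\infty$, the definition of $G_n$ gives
\begin{equation}\label{eq:G}
\limsup_{n\to\infty}\frac{\log G_n}{\log n}=\max\Big\{0,\ \frac r\gk-\frac r{\ol D_r(\nu)}\Big\}.
\end{equation}

\begin{theorem}\label{th:lip}
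Let the $S_j$ be Lipschitz contractions, and let $\nu$ be any compactly supported Borel probability measure. Then
\[
V_n(\mu)\lesssim G_n\,n^{-r/\gk}(\log n)^{1+r/\gk}\qquad(n\ge2).
\]
Consequently $\ol D_r(\mu)\le\max\{\gk,\ol D_r(\nu)\}$, and \eqref{eq:open} holds for all bi-Lipschitz systems with the SSC. If $\Sigma(\nu)<\infty$, then $\ol Q_r^\gk(\mu)<\infty$.
\end{theorem}

\begin{proof}
For a large integer $l$ put $t:=l^{1/q}/G_l$. Then $1\le l/(1+V_1(\nu))\le t\le l^{1/q}$. For $k\le l$ we have $v_k(\nu)\le G_lk^{-1/q}$, and in particular $v_l(\nu)\le1/t$. So if $1\le u\le t$ and $uv_k(\nu)>1$, then $k<l$, and hence $k<(uG_l)^q$. By \eqref{eq:Z}, $\Phi_\nu(u)\le4(uG_l)^q$ on $[1,t]$. Since $(tG_l)^q=l$, Proposition~\ref{prop:upper} gives $\Phi_\mu(t)\le Bl\log l$ for a constant $B\ge1$.

Given a large $n$, take $l:=\lfloor n/(B\log n)\rfloor$. Then $\Phi_\mu(t)\le n$, and \eqref{eq:Z} yields
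\[
v_n(\mu)\le1/t=G_l\,l^{-1/q}\lesssim G_n(n^{-1}\log n)^{1/q}.
\]
This is the stated estimate, because $1/q=1+r/\gk$. The bound for $\ol D_r(\mu)$ follows from \eqref{eq:G}, and the first inequality in \eqref{eq:open} is the result of \cite{PRV}. If $\Sigma(\nu)<\infty$, then $Y$ is bounded by Lemma~\ref{lem:dict}(ii). Hence $\Phi_\mu(t)\lesssim t^q$, and Lemma~\ref{lem:dict}(i) applies.
\end{proof}

\begin{theorem}\label{th:dim}
Fix similitudes $S_j$, weights $(p_j)_{j=0}^N$ and $r>0$, and let $\nu$ range over the compactly supported Borel probability measures. The following are equivalent.
\begin{enumerate}
\item[(a)] The ASC holds.
\item[(b)] $V_n(\mu)=G_n\,n^{-r/\gk+o(1)}$ for every $\nu$.
\item[(c)] $\ol D_r(\mu)=\max\{\gk,\ol D_r(\nu)\}$ for every $\nu$.
\item[(d)] $\ol D_r(\mu)=\gk$ for some $\nu$ with $\ol D_r(\nu)<\gk$.
\end{enumerate}
If these conditions hold, then for every $\nu$,
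\begin{equation}\label{eq:lower}
\frac r{\ul D_r(\mu)}=\frac r\gk-\liminf_{n\to\infty}\frac{\log G_n}{\log n},
\end{equation}
and $D_r(\mu)$ exists if and only if $\ol D_r(\nu)\le\gk$ or $D_r(\nu)$ exists.
\end{theorem}

\begin{proof}
Assume (a). There are separated sets $W$ with $\#W\ge2$ for which the root $\theta\le q$ of $\sum_Wc_\go^\theta=1$ is as close to $q$ as we wish. Lemma~\ref{lem:growth}, together with $v_k(\mu)\ge p_0v_k(\nu)$ and $v_1(\mu)>0$, gives
\[
n^{1/\theta}v_n(\mu)\gtrsim\max_{k\le n}k^{1/q}v_k(\mu)\gtrsim G_n.
\]
This is the lower bound in (b), and the upper bound is Theorem~\ref{th:lip}. Next, (b) implies (c) by \eqref{eq:G}. To pass from (c) to (d), take a Dirac mass for $\nu$. Finally, (d) implies (a) by Lemma~\ref{lem:drop}.

Formula \eqref{eq:lower} follows from (b). Also by (b), $D_r(\mu)$ exists if and only if $\log G_n/\log n$ converges. Since $G_n\ge\max\{1,n^{r/\gk}V_n(\nu)\}$, \eqref{eq:G} shows that it converges if $\ol D_r(\nu)\le\gk$ or if $D_r(\nu)$ exists.

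Conversely, suppose that it converges and that $s:=\ol D_r(\nu)>\gk$. The limit is $g:=r/\gk-r/s>0$. Let $k_n\le n$ attain the maximum in $G_n$. Then $k_n\to\infty$, and
\[
n^{g+o(1)}=k_n^{r/\gk}V_{k_n}(\nu)\le k_n^{g+o(1)}.
\]
Hence $k_n=n^{1+o(1)}$ and $V_{k_n}(\nu)=n^{-r/s+o(1)}$. Given $\eps>0$ and a large $l$, take $n:=\lceil l^{1+\eps}\rceil$. Then $k_n\ge l$, and so $V_l(\nu)\ge l^{-(1+\eps)r/s+o(1)}$. As $\eps$ is arbitrary, $\ul D_r(\nu)\ge s$.
\end{proof}

\begin{remark}
On the line the ASC can be made explicit. The exact overlaps theorem states that a system of similitudes on $\R$ without exact overlaps has $\dim m=\min\{1,h/\chi\}$. It is due to Hochman \cite{H} for algebraic parameters and to Rapaport \cite{R} for algebraic contraction ratios, and the general case is proved in the recent preprints \cite{O,KK}. By this theorem and Proposition~\ref{prop:asc}, for $d=1$ the conditions of Theorem~\ref{th:dim} hold if and only if there is no exact overlap and $h\le\chi$. Nothing else in the paper depends on these four references.
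\end{remark}

\section{Quantization coefficients for a condensation measure with the inhomogeneous open set condition}\label{sec:coef}

Throughout this section the $S_j$ are similitudes and the IOSC holds, with $U$ and $U_0$ as in the introduction. Then $K\subset\ol U$, and the definitions give
\begin{align}
S_\gs K\cap S_\go U&=\es\quad\text{if $\gs$ and $\go$ are incomparable},\label{eq:F1}\\
S_\gs U_0\cap S_\go U&=\es\quad\text{if $\go$ is not a prefix of $\gs$}.\label{eq:F2}
\end{align}
In particular, the open sets $S_\gs U_0$, $\gs\in I^*$, are pairwise disjoint. By \eqref{eq:dec} with $x$ large, $K\cap S_\gs U_0=S_\gs C$.

\subsection{Essential lemmas and propositions}

\begin{prop}\label{prop:two}
For $t\ge1$ we have $\Phi_\mu(t)=R(t)+O(t^q)$ and $\Phi_\mu(t)\asymp t^qY(t)$.
\end{prop}

\begin{proof}
Choose $\delta>0$ with $C^\delta\subset U_0$. Lemma~\ref{lem:wall}, applied to $\nu$ and the maps $S_\go$, $\go\in\gL(t)$, gives $\Phi_\mu(t)\ge R(t)-B\,\#\gL(t)$. Together with Proposition~\ref{prop:upper}, this proves the first claim. Lemma~\ref{lem:growth} with $W=I$ and Lemma~\ref{lem:dict}(i) give $\Phi_\mu(t)\gtrsim t^q$. Hence $R(t)\lesssim\Phi_\mu(t)$, and the second claim follows from Proposition~\ref{prop:upper}.
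\end{proof}

\begin{prop}\label{prop:nonar}
If $\Sigma(\nu)<\infty$ and the system is not arithmetic, then $t^{-q}\Phi_\mu(t)$ has a finite and positive limit.
\end{prop}

\begin{proof}
Put $\ell_j:=-\log c_j$, $f(y):=e^{-qy}\Phi_\mu(e^y)$ and $g(y):=e^{-qy}\Phi_\nu(e^y)$. By Lemma~\ref{lem:dict}(ii), $g$ is integrable on $[0,\infty)$. By Proposition~\ref{prop:two}, $f\asymp1$ on $[0,\infty)$. It is also Lipschitz there, since $\log\Phi_\mu(e^y)$ is $1$-Lipschitz. Let
\[
J(y):=\sum_jc_j^q\int_{y-\ell_j}^yf(z)\,dz.
\]
The inequality $\Phi_\mu(t)\le\Phi_\nu(t)+\sum_j\Phi_\mu(c_jt)$ says that
\[
J'(y)=f(y)-\sum_jc_j^qf(y-\ell_j)\le g(y).
\]
So $J(y)+\int_y^\infty g$ is nonincreasing, and $J(y)$ tends to a limit $J_\infty\in(0,\infty)$.

By the Arzel\`a--Ascoli theorem, every sequence $y_k\to\infty$ has a subsequence along which $f(y_k+\cdot)$ converges locally uniformly to a bounded Lipschitz function $F$ on $\R$. This function satisfies $\sum_jc_j^q\int_{y-\ell_j}^yF=J_\infty$ for all $y$. Differentiation gives $F(y)=\sum_jc_j^qF(y-\ell_j)$. By the Choquet--Deny lemma \cite[Section~XI.2]{Fe}, a bounded uniformly continuous function that is invariant under convolution with a non-arithmetic probability distribution is constant. Thus $F=J_\infty/\sum_jc_j^q\ell_j$. This value does not depend on the sequence, so $f$ converges to it.
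\end{proof}

We turn to arithmetic systems. The idea is to find about $t^q$ isolated pieces of $K$, each of which can be quantized in two equally good ways with different numbers of points. The next lemma keeps these pieces away from their larger neighbors. The count of words near the boundary of $U$ is in the spirit of \cite{L}.

\begin{lemma}\label{lem:good}
Let $L\subset K\cap U$ be nonempty and compact. There is $\eta>0$ such that, for every $x\ge1$, at least $x^q/2$ of the words $\go\in\gG(x)$ satisfy
\begin{equation}\label{eq:good}
\rho(S_\go L,S_\gs K)\ge\eta s_\gs\qquad\text{for all }\gs\in\gG(x)\setminus\{\go\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $E\cap U\ne\es$, there are a nonempty word $\tau$ and $\delta>0$ with $(S_\tau K)^\delta\cup L^\delta\subset U$. Call $c_\go^q$ the weight of $\go$. Call a word of length $l$ \emph{poor} if it cannot be written as $\zeta\tau\zeta'$ with $1\le|\zeta|\le\sqrt l$. For large $l$, the poor words of length $l$ have total weight at most $(1-c_\tau^q)^{\lfloor\sqrt l/|\tau|\rfloor}$, which is summable in $l$.

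If $\gamma\go'\in\gG(x)$, then $y\le c_\gamma\le ay$ with $y=1/(axc_{\go'})$. By Lemma~\ref{lem:words}(ii), the words of $\gG(x)$ with a given suffix $\go'$ therefore have total weight at most $Mc_{\go'}^q$. So there is $l_0$, independent of $x$, such that the words of $\gG(x)$ with a poor suffix of length at least $l_0$ have total weight at most $1/2$. Each word of $\gG(x)$ has weight less than $x^{-q}$, and hence at least $x^q/2$ words remain.

Let $\go$ be one of the remaining words, and let $\gs\in\gG(x)\setminus\{\go\}$. Write $\go=\gamma\go'$ and $\gs=\gamma\gs'$, where $\go'$ and $\gs'$ have different first letters. Put $l:=|\go'|$, $s_-:=\min_js_j$ and $s_+:=\max_js_j$. If $l<l_0$, then \eqref{eq:F1} gives
\[
\rho(S_\go L,S_\gs K)\ge\delta s_\go\ge\delta s_-^{l_0}s_\gamma\ge\delta s_-^{l_0}s_\gs.
\]
If $l\ge l_0$, write $\go'=\zeta\tau\zeta'$ with $1\le|\zeta|\le\sqrt l$. Then $S_\go L\subset S_{\gamma\zeta}(S_\tau K)$, and $\gamma\zeta$ is incomparable with $\gs$. Moreover $a^{-|\gs'|}\le c_{\gs'}\le ac_{\go'}\le a\bar c^{\,l}$, so that $|\gs'|\ge bl-1$ with $b:=\log(1/\bar c)/\log a>0$. By \eqref{eq:F1},
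\[
\rho(S_\go L,S_\gs K)\ge\delta s_{\gamma\zeta}\ge\delta\, s_-^{\sqrt l}\,s_+^{1-bl}\,s_\gs.
\]
The factor in front of $s_\gs$ tends to infinity with $l$, and so has a positive lower bound.
\end{proof}

\begin{prop}\label{prop:ar}
Suppose that the system is arithmetic, and that $C$ is infinite or $E$ is totally disconnected. Then, along a sequence $t\to\infty$, there are two $t$-optimal integers $n_1,n_2$ for $\mu$ with $n_2-n_1\gtrsim t^q$. Consequently $t^{-q}\Phi_\mu(t)$ has no finite and positive limit.
\end{prop}

\begin{proof}
\emph{Step 1: an isolated piece.} There is an infinite set $L\subset K\cap U$ which is open and closed in $K$. If $C$ is infinite, take $L=C=K\cap U_0$. Otherwise, the points of the sets $S_\gs C$ are isolated in $K=E\cup\bigcup_\gs S_\gs C$, and so $K$ is compact and totally disconnected. A point of $E\cap U$ then has an open and closed neighborhood $L$ in $K$ with $L\subset U$. This $L$ is infinite, since it contains some $S_\go E$.

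Let $\gl$ be the restriction of $\mu$ to $L$. Take $\eta$ as in Lemma~\ref{lem:good}, and decrease it so that
\begin{equation}\label{eq:eta}
L^\eta\subset U,\qquad L^\eta\cap K=L,\qquad C^\eta\subset U_0.
\end{equation}

\emph{Step 2: optimal sets are dense in heavy cylinders.} We claim that there is $T>0$ such that every $t$-optimal set $\ga$ for $\mu$ satisfies
\begin{equation}\label{eq:dense}
\rho(y,\ga)<\eta s_\gs/2\qquad\text{whenever }y\in S_\gs K\text{ and }c_\gs t\ge T.
\end{equation}
By compactness, $\eps_0:=\inf_{z\in K}\mu(\mathbf B(z,\eta/8))>0$. By \eqref{eq:anti}, the ball $\mathbf B(y,\eta s_\gs/8)$ has mass at least $p_\gs\eps_0$. If $\rho(y,\ga)\ge\eta s_\gs/2$, then adding $y$ to $\ga$ lowers the distance function on this ball from at least $3\eta s_\gs/8$ to at most $\eta s_\gs/8$. Optimality then forces $tc_\gs\eps_0(3^r-1)(\eta/8)^r\le1$. This proves the claim.

\emph{Step 3: a tie.} There is $u\ge aT$ with two distinct $u$-optimal integers $k_1<k_2$ for $\gl$. Indeed, the closed sets $\{u\ge aT:k\text{ is $u$-optimal for }\gl\}$, $k\in\N$, form a locally finite cover of $[aT,\infty)$. If they were pairwise disjoint, one of them would be the whole half-line, by connectedness. This is impossible, because $\Phi_\gl(u)=o(u)$, while $V_k(\gl)>0$ for all $k$, the support $L$ being infinite. Fix such a $u$, and let $\beta_i$ be an optimal set of $k_i$-means for $\gl$.

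\emph{Step 4: many simultaneous ties.} Let $x\ge1$. As the system is arithmetic, the $c_\go$ take only boundedly many values in $[1/(ax),1/x)$. By Lemma~\ref{lem:good}, there is a set $W\subset\gG(x)$ of words satisfying \eqref{eq:good}, with $\#W\gtrsim x^q$, on which $c_\go$ has a constant value $c$. Put $t:=u/c$. Then $ux<t\le aux$, and $c_\gs t\ge T$ for all $\gs\in\gL(x)\cup\gG(x)$. Let $\ga$ be $t$-optimal for $\mu$, and put
\[
\ga_\go:=\ga\cap S_\go(L^{\eta/2})\quad(\go\in W),\qquad
\ga':=\ga\setminus\bigcup_{\go\in W}\ga_\go,\qquad K':=K\setminus\bigcup_{\go\in W}S_\go L.
\]
The $\ga_\go$ lie in the pairwise disjoint sets $S_\go U$. By \eqref{eq:dense}, $\rho(y,\ga)=\rho(y,\ga_\go)$ for $y\in S_\go L$.

Now let $y\in K'$ and $\go\in W$. By \eqref{eq:dec}, either $y\in S_\gs K$ with $\gs\in\gG(x)$, or $y\in S_\gs C$ with $\gs\in\gL(x)$. We check that
\[
\rho(y,S_\go L)\ge\eta\max\{s_\gs,s_\go\}.
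\]
If $\gs=\go$, this follows from $L^\eta\cap K=L$. If $\gs\in\gG(x)\setminus\{\go\}$, it follows from \eqref{eq:good}, \eqref{eq:F1} and $L^\eta\subset U$. If $\gs\in\gL(x)$, then $\go$ is not a prefix of $\gs$, and so $S_\gs(C^\eta)$ and $S_\go(L^\eta)$ are disjoint by \eqref{eq:F2} and \eqref{eq:eta}. Thus the inequality holds in all cases. With \eqref{eq:dense} it gives $\rho(y,\ga_\go)>\eta s_\gs/2>\rho(y,\ga)$. Hence $\rho(y,\ga)=\rho(y,\ga')$ on $K'$.

By \eqref{eq:dec}, \eqref{eq:F1} and \eqref{eq:F2}, the restriction of $\mu$ to $S_\go L$ is $p_\go S_\go\gl$. Since $c_\go t=u$ for $\go\in W$, we obtain
\begin{align*}
\Phi_\mu(t)&=\#\ga'+t\int_{K'}\rho(y,\ga')^r\,d\mu+\sum_{\go\in W}\Big(\#\ga_\go+t\int_{S_\go L}\rho(y,\ga_\go)^r\,d\mu\Big)\\
&\ge\#\ga'+t\int_{K'}\rho(y,\ga')^r\,d\mu+\#W\cdot\Phi_\gl(u)\ \ge\ n_i+tV_{n_i}(\mu)
\end{align*}
for $i=1,2$, where $n_i:=\#\ga'+k_i\#W$. In the last step we used $\Phi_\gl(u)=k_i+uV_{k_i}(\gl)$, and tested $V_{n_i}(\mu)$ with the set $\ga'\cup\bigcup_{\go\in W}S_\go\beta_i$. So both $n_1$ and $n_2$ are $t$-optimal, and $n_2-n_1\ge\#W\gtrsim t^q$.

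Finally, if $\Phi_\mu(t)\sim At^q$ with $0<A<\infty$, then Lemma~\ref{lem:dict}(iii) gives $n_2-n_1=o(t^q)$, a contradiction.
\end{proof}

\begin{remark}
The set $E$ is totally disconnected under the SSC. It is also totally disconnected if $d=1$: as $U_0$ is nonempty and open, the IOSC gives $\sum_js_j<1$, and so $E$ has length zero.
\end{remark}

\subsection{Sharp asymptotics for the quantization error}
In the following three theorems $\nu$ is any compactly supported Borel probability measure, $s>0$, and $\theta:=s/(r+s)$.

\begin{theorem}\label{th:order}
For similitudes with the IOSC, $0<\ul Q_r^s(\mu)\le\ol Q_r^s(\mu)<\infty$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $s=\gk$ and $\Sigma(\nu)<\infty$;
\item[(b)] $s>\gk$ and $0<\ul Q_r^s(\nu)\le\ol Q_r^s(\nu)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dict}(i) and Proposition~\ref{prop:two}, the property of $\mu$ in question is equivalent to $Y(t)\asymp t^{\theta-q}$. This is impossible if $\theta<q$, since $Y\ge1$. If $\theta=q$, it is equivalent to $\Sigma(\nu)<\infty$, by Lemma~\ref{lem:dict}(ii).

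Let $\theta>q$. We must show that $Y(t)\asymp t^{\theta-q}$ is equivalent to $\Phi_\nu(t)\asymp t^\theta$. The latter implies the former by integration. Assume the former. Then $\Phi_\nu(t)\le\Phi_\mu(t/p_0)\lesssim t^\theta$. Moreover, for a sufficiently large fixed $b$,
\[
t^{\theta-q}\lesssim Y(bt)-Y(t)\le q^{-1}t^{-q}\Phi_\nu(bt)\le bq^{-1}t^{-q}\Phi_\nu(t).
\]
Hence $\Phi_\nu(t)\gtrsim t^\theta$.
\end{proof}

\begin{theorem}\label{th:exist}
Consider similitudes with the IOSC, and suppose that $C$ is infinite or $E$ is totally disconnected. Then $Q_r^s(\mu)$ exists in $(0,\infty)$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $s=\gk$, $\Sigma(\nu)<\infty$, and the system is not arithmetic;
\item[(b)] $s>\gk$, and $Q_r^s(\nu)$ exists in $(0,\infty)$.
\end{enumerate}
In case {\rm(b)},
\begin{equation}\label{eq:value}
Q_r^s(\mu)=p_0\Big(1-\sum_{j=1}^N(p_js_j^r)^{\frac s{r+s}}\Big)^{-\frac{r+s}s}\,Q_r^s(\nu).
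\end{equation}
The hypothesis on $C$ and $E$ is used only to exclude arithmetic systems when $s=\gk$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dict}(iii) and (iv), $Q_r^s(\gl)$ exists in $(0,\infty)$ if and only if $t^{-\theta}\Phi_\gl(t)$ has a limit $A_\gl\in(0,\infty)$, and then $Q_r^s(\gl)=k_\theta A_\gl^{1/\theta}$. By Theorem~\ref{th:order}, only two cases need attention: $s=\gk$ with $\Sigma(\nu)<\infty$, and $s>\gk$. The first is settled by Propositions~\ref{prop:nonar} and~\ref{prop:ar}.

Let $s>\gk$, so that $\sum_{\go\in I^*}c_\go^\theta=(1-\sum_jc_j^\theta)^{-1}<\infty$. If $A_\nu$ exists, then $t^{-\theta}\Phi_\nu(p_0c_\go t)\lesssim c_\go^\theta$ for $\go\in\gL(t)$. Dominated convergence and Proposition~\ref{prop:two} give
\[
A_\mu=\lim_{t\to\infty}t^{-\theta}R(t)=p_0^\theta A_\nu\Big(1-\sum_jc_j^\theta\Big)^{-1},
\]
which is \eqref{eq:value}. For the converse, sort the words of $\gL(t)$ by their first letter. For $t\ge a$ this gives $R(t)=\Phi_\nu(p_0t)+\sum_jR(c_jt)$. By Proposition~\ref{prop:two},
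\[
\Phi_\nu(p_0t)=\Phi_\mu(t)-\sum_j\Phi_\mu(c_jt)+O(t^q).
\]
So if $A_\mu$ exists in $(0,\infty)$, then $A_\nu$ exists and equals $p_0^{-\theta}(1-\sum_jc_j^\theta)A_\mu>0$.
\end{proof}

\begin{theorem}\label{th:crit}
Consider similitudes with the IOSC, arithmetic or not. If $Q_r^\gk(\nu)$ exists in $(0,\infty)$, then
\[
V_n(\mu)\sim p_0\,Q_r^\gk(\nu)\,n^{-r/\gk}\Big(\frac{\log n}h\Big)^{1+r/\gk}.
\]
\end{theorem}

\begin{proof}
Write $Q_r^\gk(\nu)=k_qA^{1/q}$. By Lemma~\ref{lem:dict}(iv), for each $\eps>0$ there is $B_\eps$ such that
\[
|\Phi_\nu(p_0u)-Ap_0^qu^q|\le\eps u^q+B_\eps\qquad(u\ge1).
\]
Sum this over $u=c_\go t$, $\go\in\gL(t)$. Lemma~\ref{lem:words}(i), (iii) and Proposition~\ref{prop:two} give $\Phi_\mu(t)\sim Ap_0^q(q/h)\,t^q\log t$. Now apply Lemma~\ref{lem:dict}(iii) with $\gamma=1$.
\end{proof}

\section{Quantization for some condensation measures on the line}\label{sec:ex}

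We take the system of \cite{DRV2}: $r=2$, $S_1(x)=\frac15x$, $S_2(x)=\frac15x+\frac45$, $p_0=p_1=p_2=\frac13$, and $\nu$ supported in $[\frac25,\frac35]$. It satisfies the SSC. It is arithmetic, since $c_1=c_2=\frac1{75}$, and $\gk=2\log2/\log(75/2)\approx0.3825$.

\begin{example}
Let $\nu$ give mass $2^{-j}$ to the point $\frac35-\frac152^{1-j}$ for $j\ge1$, as in \cite[Section~3]{DRV2}. Using the first $n$ atoms as a quantizer shows that $V_n(\nu)\le2^{-n}$, and so $\Sigma(\nu)<\infty$. By Theorems~\ref{th:order} and~\ref{th:exist},
\[
0<\ul Q_2^\gk(\mu)<\ol Q_2^\gk(\mu)<\infty.
\]
This recovers the three assertions of that section. The same conclusion holds for every $\nu$ on $[\frac25,\frac35]$ with $\Sigma(\nu)<\infty$.
\end{example}

\begin{example}
Let $\nu$ be uniform on $[\frac25,\frac35]$, so that $V_n(\nu)=1/(300n^2)$. By \eqref{eq:value},
\[
\lim_{n\to\infty}n^2V_n(\mu)=\frac1{900}\big(1-2\cdot75^{-1/3}\big)^{-3}\approx0.007646.
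\]
In \cite[Section~4]{DRV2} it is asserted that $n^2V_n(\mu)$ has the two limit points $\frac1{129}\approx0.007752$ and $\frac{171}{17200}\approx0.009942$. Both exceed the limit, so the sets constructed there are not optimal for large $n$. The assertions made there about the dimension, and about finiteness and positivity, remain true.

The value of the limit can be checked independently. The measure $\mu$ has a compactly supported density $f$, equal to $(5/3)^{|\go|+1}$ on $S_\go C$. The classical theorem of Zador, Bucklew and Wise \cite[Theorem~6.2]{GL1} gives $n^2V_n(\mu)\to\frac1{12}(\int f^{1/3})^3$, and $\int f^{1/3}=\sum_{k\ge0}2^k75^{-(k+1)/3}$. This is the same number.
\end{example}

For the last two examples, let $e_1<e_2<\cdots$ be positive integers with $e_k-k\to\infty$. Let $\nu$ be the distribution of $\frac25+\frac15X$, where $X=\sum_k\xi_k2^{-e_k}$ and the $\xi_k$ are independent and uniform on $\{0,1\}$. The distribution of $X$ gives mass $2^{-k}$ to each of $2^k$ half-open dyadic intervals of length $2^{-e_k}$. An open interval of radius $2^{-e_k}$ meets at most three of them. Hence $2^{k-2}$ points leave at least a quarter of the mass at distance at least $2^{-e_k}$. It follows that
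\begin{equation}\label{eq:digits}
V_{2^k}(\nu)\lesssim4^{-e_k}\lesssim V_{2^{k-2}}(\nu)\qquad(k\ge2).
\end{equation}
Put $b:=1/\gk\approx2.614$.

\begin{example}
Let $e_k:=k+2^{\lceil\log_2k\rceil}$. By \eqref{eq:digits}, $\ul D_2(\nu)=\liminf k/e_k=\frac13$ and $\ol D_2(\nu)=\limsup k/e_k=\frac12$. Also by \eqref{eq:digits}, $\log_2G_n=2H_k+O(1)$ for $2^k\le n<2^{k+1}$, where $H_k:=\max_{i\le k}(bi-e_i)$. For $2^l<k\le2^{l+1}$ we have
\[
H_k=\max\{(b-2)2^l,\ (b-1)k-2^{l+1}\}.
\]
On this range $H_k/k$ is smallest at $k=2^lb/(b-1)+O(1)$. So $\liminf H_k/k=(b-1)(b-2)/b$, and \eqref{eq:lower} gives
\[
\ul D_2(\mu)=\frac1{3-2\gk}\approx0.447>\gk=\max\{\gk,\ul D_2(\nu)\}.
\]
Thus the inequality $\ul D_r(\mu)\le\max\{\gk_r,\ul D_r(\nu)\}$ fails, even for strongly separated similitudes on the line.
\end{example}

\begin{example}
Let $e_k:=\lceil bk+\gamma\log_2k\rceil$ with $\gamma\ge0$. By \eqref{eq:digits}, $V_n(\nu)\asymp n^{-2/\gk}(\log n)^{-2\gamma}$ for $n\ge2$. Hence $D_2(\nu)=D_2(\mu)=\gk$ for every $\gamma$. By Theorem~\ref{th:order}, the lower and upper coefficients of $\mu$ are finite and positive if and only if $2\gamma q>1$. So for general $\nu$ the series $\Sigma(\nu)$ cannot be replaced by a comparison of $D_r(\nu)$ with $\gk$, as it can for self-similar $\nu$ in \cite{Z3}.
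\end{example}

\begin{remark}
Two questions are left open. We do not know whether Proposition~\ref{prop:ar} holds when $C$ is finite and $E$ is not totally disconnected; under the IOSC this case arises only for $d\ge2$ and without the SSC. Also, when the ASC fails we have shown that the expected formula for $\ol D_r(\mu)$ is false for every $\nu$ with $\ol D_r(\nu)<\gk$, but we have not determined the true value.
\end{remark}

\begin{thebibliography}{DRV2}

\bibitem[BR]{BR} Banaji, A.; Rutar, A. Lower box dimension of infinitely generated self-conformal sets. \emph{arXiv} \textbf{2024}, arXiv:2406.12821.

\bibitem[BKN]{BKN} B\'ar\'any, B.; K\"aenm\"aki, A.; Nissinen, P. Covering number on inhomogeneous graph-directed self-similar sets. \emph{arXiv} \textbf{2023}, arXiv:2307.16263.

\bibitem[DRV1]{DRV1} Dubey, S.; Roychowdhury, M.K.; Verma, S. Quantization dimension for a generalized inhomogeneous bi-Lipschitz iterated function system. \emph{arXiv} \textbf{2025}, arXiv:2503.11105.

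\bibitem[DRV2]{DRV2} Dubey, S.; Roychowdhury, M.K.; Verma, S. Quantization for a condensation system. \emph{arXiv} \textbf{2025}, arXiv:2503.14344.

\bibitem[Fe]{Fe} Feller, W. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed.; Wiley: New York, 1971.

\bibitem[FH]{FH} Feng, D.-J.; Hu, H. Dimension theory of iterated function systems. \emph{Comm. Pure Appl. Math.} \textbf{2009}, \emph{62}, 1435--1500.

\bibitem[Fr]{Fr} Fraser, J.M. Inhomogeneous self-similar sets and box dimensions. \emph{Studia Math.} \textbf{2012}, \emph{213}, 133--156.

\bibitem[GL1]{GL1} Graf, S.; Luschgy, H. \emph{Foundations of Quantization for Probability Distributions}; Lecture Notes in Mathematics 1730; Springer: Berlin, 2000.

\bibitem[GL2]{GL2} Graf, S.; Luschgy, H. The point density measure in the quantization of self-similar probabilities. \emph{Math. Proc. Camb. Phil. Soc.} \textbf{2005}, \emph{138}, 513--531.

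\bibitem[GLL]{GLL} Gray, R.M.; Linder, T.; Li, J. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. \emph{IEEE Trans. Inf. Theory} \textbf{2002}, \emph{48}, 695--707.

\bibitem[H]{H} Hochman, M. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} \textbf{2014}, \emph{180}, 773--822.

\bibitem[K]{K} Kesseb\"ohmer, M. Quantization dimensions on metric measure spaces via ball counts. \emph{arXiv} \textbf{2026}, arXiv:2612.31441.

\bibitem[KNZ]{KNZ} Kesseb\"ohmer, M.; Niemann, A.; Zhu, S. Quantization dimensions of compactly supported probability measures via R\'enyi dimensions. \emph{Trans. Amer. Math. Soc.} \textbf{2023}, \emph{376}, 4661--4678.

\bibitem[KK]{KK} Kittle, S.; Kogler, C. The exact overlaps conjecture for self-similar measures on the real line. \emph{arXiv} \textbf{2026}, arXiv:2610.10511.

\bibitem[Kr]{Kr} Kreitmeier, W. Optimal quantization for dyadic homogeneous Cantor distributions. \emph{Math. Nachr.} \textbf{2008}, \emph{281}, 1307--1327.

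\bibitem[L]{L} Lalley, S.P. The packing and covering functions of some self-similar fractals. \emph{Indiana Univ. Math. J.} \textbf{1988}, \emph{37}, 699--710.

\bibitem[O]{O} OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, \textbf{2026}, github.com/openai/math.

\bibitem[P]{P} P\"otzelberger, K. The quantization error of self-similar distributions. \emph{Math. Proc. Camb. Phil. Soc.} \textbf{2004}, \emph{137}, 725--740.

\bibitem[PRV]{PRV} Priyadarshi, A.; Roychowdhury, M.K.; Verma, M. Quantization dimensions for inhomogeneous bi-Lipschitz iterated function systems. \emph{Monatsh. Math.} \textbf{2025}, \emph{207}, 125--140.

\bibitem[R]{R} Rapaport, A. Proof of the exact overlaps conjecture for systems with algebraic contractions. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} \textbf{2022}, \emph{55}, 1357--1377.

\bibitem[S]{S} Schief, A. Separation properties for self-similar sets. \emph{Proc. Amer. Math. Soc.} \textbf{1994}, \emph{122}, 111--115.

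\bibitem[VD]{VD} Verma, S.; Dubey, S. Weaker quantization dimension results for self-similar measures. \emph{arXiv} \textbf{2026}, arXiv:2601.20531.

\bibitem[Z1]{Z1} Zhu, S. The quantization for in-homogeneous self-similar measures with in-homogeneous open set condition. \emph{Int. J. Math.} \textbf{2015}, \emph{26}; arXiv:1407.2212.

\bibitem[Z2]{Z2} Zhu, S. Asymptotic quantization errors for in-homogeneous self-similar measures supported on self-similar sets. \emph{Sci. China Math.} \textbf{2016}, \emph{59}, 337--350.

\bibitem[Z3]{Z3} Zhu, S. A note on the quantization error for in-homogeneous self-similar measures. \emph{arXiv} \textbf{2016}, arXiv:1608.08732.

\end{thebibliography}

\end{document}
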